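\documentclass[aps,prx,reprint,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\uh}{\hat{u}}
\newcommand{\tb}{\bar{\theta}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A short proof that linear recurrent neural networks\\ learn to integrate with a single outlier eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network can only remember over long times if training gives it a slow mode. Bordelon, Cotler, Pehlevan, and Zavatone-Veth found that a linear RNN with small initial weights acquires this mode by moving one outlier eigenvalue according to a two-dimensional dynamical system. Their derivation joins an approximate alignment phase to a rank-one ansatz. Here we prove the result without dividing training into phases. The initial weights differ from a trajectory of a one-neuron network, to leading order, only in directions that the linearized flow does not amplify. Once these are subtracted, one use of Gr\"onwall's inequality gives alignment, the escape time, and the reduced dynamics together, with an error bound independent of the number of neurons. We also obtain their thresholds for lazy learning without dynamical mean-field theory.
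\end{abstract}

\maketitle

\section{Introduction}

Slow modes of recurrent neural networks (RNNs) are the basis of integrator models of memory in neuroscience~\cite{seung,khona} and of linear sequence models in machine learning~\cite{orvieto}. In both fields one would like to know how gradient descent produces them.

For linear feedforward networks, training from small weights is commonly described in two stages: the weights align, and then they grow~\cite{saxe,atanasov}. Bordelon, Cotler, Pehlevan, and Zavatone-Veth~\cite{bordelon} carried this picture over to a linear RNN that learns to integrate white noise. Their main result is that learning reduces to two equations, one for an amplitude and one for an outlier eigenvalue. They solve an approximation to the early dynamics, pass to a rank-one ansatz with three variables, and remove one variable using a conservation law and an assumption of balance. The calculation is formal, and is supported by simulations. Rigorous results of this type for other models~\cite{li,jacot,kumar} also treat the early and late dynamics separately, and must then control the passage between them.

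Here we show that the separation is unnecessary. We compare the network with a single one-neuron trajectory from the very start of training. One estimate, Eq.~\eqref{eq:main}, then covers the initial plateau and the transition to low loss. It uses only Taylor's theorem and Gr\"onwall's inequality. A classical stability argument carries the comparison to infinite time. We then give a brief proof of the other main conclusion of Ref.~\cite{bordelon}, the threshold for lazy learning.

\section{Setup}

The model is that of Ref.~\cite{bordelon}. White noise $\xi(t)$ drives $N$ neurons through
\begin{equation}
(\partial_t+1)\mathbf h=N^{-1/2}\mathbf W\mathbf h+\mathbf u\,\xi ,
\end{equation}
and the output is $\mathbf v^\top\mathbf h/(\gamma N)$, where $\gamma>0$. The output is the convolution of $\xi$ with a filter $f$, and the population loss for a target filter $f_\star$ is $L=\int_0^\infty(f-f_\star)^2\,dt$. All entries of $\mathbf u$, $\mathbf v$, and $\mathbf W$ start as independent $\mathcal N(0,\sigma^2)$ variables, and evolve in training time $s$ with velocity $-\frac12\gamma^2N\nabla L$.

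To remove the factors of $N$, put $\theta=(u,v,A)=(\mathbf u,\mathbf v,\mathbf W)/\sqrt N$ and
\begin{equation}
\begin{gathered}
S_t=e^{(A-I)t},\qquad g(t)=v^\top S_tu=\gamma f(t),\\
r=g-\gamma f_\star,\qquad E=\tfrac12\int_0^\infty r^2\,dt=\tfrac12\gamma^2L .
\end{gathered}
\end{equation}
The function $E$ is real analytic on the open set where $A-I$ is stable. There, training is the flow $\dot\theta=F(\theta)=-\nabla E$, with
\begin{equation}\label{eq:F}
\begin{split}
F(\theta)=-\int_0^\infty dt\,r(t)\Big(&S_t^\top v,\ S_tu,\\
&\int_0^t dt'\,S_{t'}^\top v\,u^\top S_{t-t'}^\top\Big).
\end{split}
\end{equation}
We measure parameters by $\|\theta\|=\max\{|u|,|v|,\|A\|_{\rm op}\}$, and split the initial vectors as
\begin{equation}
p=\tfrac12(u_0+v_0),\qquad q=\tfrac12(u_0-v_0).
\end{equation}
In the rich regime we assume only that, for some constant $B$,
\begin{equation}\label{eq:init}
\|\theta_0\|\le B\sigma,\qquad |p|\ge\sigma/B .
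\end{equation}
For Gaussian weights and $N\to\infty$, we have $|u_0|,|v_0|\to\sigma$, $|p|^2\to\sigma^2/2$, and $\|A_0\|_{\rm op}\to2\sigma$~\cite{geman}. Thus $B=3$ works with probability tending to one. At fixed $N$, if $\theta_0/\sigma$ is a fixed Gaussian sample, some $B$ works almost surely.

\section{Learning a leaky integrator}

In this section $f_\star(t)=e^{-c_\star t}$ with $c_\star>0$, and we write $a=\gamma/(1+c_\star)$.

\subsection{Small initial weights: the rich regime}

We begin with the reference trajectory. Let $\uh=p/|p|$, and consider networks of the form
\begin{equation}\label{eq:plane}
\big(x\uh,\ x\uh,\ (1-c)\uh\uh^\top\big),\qquad c>0 .
\end{equation}
For these, $S_t\uh=S_t^\top\uh=e^{-ct}\uh$ and $g=x^2e^{-ct}$. By \eqref{eq:F}, the flow preserves the form \eqref{eq:plane} and reads
\begin{equation}\label{eq:reduced}
\begin{split}
\dot x&=x\left(\frac{\gamma}{c+c_\star}-\frac{x^2}{2c}\right),\\
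\dot c&=x^2\left(\frac{x^2}{4c^2}-\frac{\gamma}{(c+c_\star)^2}\right).
\end{split}
\end{equation}
At $\gamma=1$ this is the reduced system of Ref.~\cite{bordelon}.\footnote{The system displayed there has right-hand sides twice as large, because it descends $L$ instead of $L/2$. Only the unit of training time is affected.}

We need the solution that leaves the zero network $(x,c)=(0,1)$. With $y=x^2$, both $\dot y$ and $\dot c$ contain a factor $y$. The equation for $dc/dy$ is therefore regular at $(0,1)$, and its solution through that point is $c=1-y/[2(1+c_\star)]+O(y^2)$. On this curve $\dot y=2ay\,(1+O(y))$. After choosing the origin of time, we obtain a solution of \eqref{eq:reduced} such that, as $\tau\to-\infty$,
\begin{equation}\label{eq:past}
\begin{split}
x(\tau)&=e^{a\tau}+O(e^{3a\tau}),\\
1-c(\tau)&=\frac{e^{2a\tau}}{2(1+c_\star)}+O(e^{4a\tau}).
\end{split}
\end{equation}

This solution ends at the target. Indeed, the decrease in loss
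\begin{equation}
E(0)-E=\frac{\gamma x^2}{c+c_\star}-\frac{x^4}{4c}
\end{equation}
equals some $\eta>0$ at an early time, and is at least $\eta$ afterwards. From then on $\gamma x^2\ge\eta(c+c_\star)$ and $x^2(c+c_\star)\le4\gamma c$, which confines $(x,c)$ to a compact subset of the open quadrant $x,c>0$. An equilibrium in that quadrant has $x^2=2\gamma c/(c+c_\star)=4\gamma c^2/(c+c_\star)^2$, so the only one is $(\sqrt\gamma,c_\star)$. As the flow is a gradient flow,
\begin{equation}\label{eq:future}
(x(\tau),c(\tau))\to(\sqrt\gamma,c_\star)\quad\text{as }\tau\to+\infty .
\end{equation}
This equilibrium is stable, being an isolated zero of $E$ in the quadrant.

Let $s_0=a^{-1}\ln(1/|p|)$, and let $\tb_s$ be the network \eqref{eq:plane} evaluated at $\tau=s-s_0$. It is an exact solution of the full flow. The part of the initialization that it leaves out is accounted for by
\begin{equation}
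w_s=\big(e^{-as}q,\ -e^{-as}q,\ A_0\big).
\end{equation}

\begin{theorem}\label{thm:rich}
Fix $\gamma,c_\star,B>0$ and assume \eqref{eq:init}.

(i) For every $T\ge0$ there are $C,\sigma_0>0$, independent of $N$, such that if $\sigma\le\sigma_0$ then the flow exists for $0\le s\le s_0+T$ and satisfies
\begin{equation}\label{eq:main}
\|\theta_s-\tb_s-w_s\|\le C\sigma^2(1+s)e^{as}.
\end{equation}
In particular, $\|\theta_s-\tb_s\|\le C\sigma\ln(1/\sigma)$ on this interval.

(ii) For each $N$ and all small enough $\sigma$, the flow exists for all $s\ge0$ and converges to a network with $f=f_\star$. Moreover, $\sup_{s\ge0}\|\theta_s-\tb_s\|\to0$ as $\sigma\to0$.
\end{theorem}

\begin{proof}[Proof of (i)]
Constants $C$ depend only on $\gamma$, $c_\star$, $B$, and $T$. By \eqref{eq:past} and \eqref{eq:future}, the number $\delta=\frac12\inf_\tau\min\{1,c(\tau)\}$ is positive and $R=1+\sup_{s\in\mathbb R}\|\tb_s\|$ is finite. The compact convex set
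\begin{equation}
\Omega=\big\{\|\theta\|\le R,\ \tfrac12(A+A^\top)\preceq(1-\delta)I\big\}
\end{equation}
contains $0$ and every point within $\delta$ of some $\tb_s$. On $\Omega$ we have $\|S_t\|_{\rm op}\le e^{-\delta t}$, and by Duhamel's formula the $k$th derivative of $S_t$ in $A$ has norm at most $t^ke^{-\delta t}$. Differentiating \eqref{eq:F} under the integral therefore bounds $D^2F$ on $\Omega$, independently of $N$. Also $F(0)=0$, and $H=DF(0)$ is the map $(u,v,A)\mapsto(av,au,0)$, so $\|e^{sH}\|\le e^{as}$ for $s\ge0$. By Taylor's theorem, the remainder $G=F-H$ satisfies
\begin{equation}\label{eq:taylor}
\|G(\theta)-G(\theta')\|\le C(\|\theta\|+\|\theta'\|)\,\|\theta-\theta'\|
\end{equation}
on $\Omega$.

The key point is that $w_s$ solves $\dot w=Hw$ without growing: $\|w_s\|\le B\sigma$. The difference $d_s=\theta_s-\tb_s-w_s$ obeys
\begin{equation}\label{eq:d}
\dot d=Hd+G(\theta)-G(\tb),\qquad\|d_0\|\le C\sigma^2,
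\end{equation}
where the initial bound is \eqref{eq:past} at $e^{a\tau}=|p|$. Set
\begin{equation}
\rho_s=\sigma e^{as},\qquad z_s=\|d_s\|/\rho_s .
\end{equation}
For $0\le s\le s_0+T$ we have $\|\tb_s\|\le C\rho_s$ and $\rho_s\le Be^{aT}$.

As long as $z_s\le1$ and $\|\theta_s-\tb_s\|\le\delta$, we have $\theta_s\in\Omega$ and $\|\theta_s\|\le C\rho_s$. Then \eqref{eq:taylor} bounds the forcing in \eqref{eq:d} by $C\rho_s(\sigma+\rho_sz_s)$. Apply variation of constants and divide by $\rho_s=e^{a(s-s')}\rho_{s'}$ to get
\begin{equation}\label{eq:gronwall}
z_s\le C\sigma(1+s)+C\int_0^s\rho_{s'}z_{s'}\,ds' .
\end{equation}
Although the time interval is long, $\int_0^s\rho_{s'}\,ds'\le Be^{aT}/a$. Gr\"onwall's inequality thus gives $z_s\le C\sigma(1+s)$, which is \eqref{eq:main}.

Finally, $s\le s_0+T=O(\ln(1/\sigma))$. Hence $z_s$ and $\|\theta_s-\tb_s\|\le B\sigma+\rho_sz_s$ are both $O(\sigma\ln(1/\sigma))$. For small $\sigma$ they never reach the thresholds $1$ and $\delta$, so the solution and the estimate continue to $s_0+T$.
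\end{proof}

Part (ii) follows because $\tb_s$ tends to a global minimum, and minima of analytic functions are stable; see Appendix~\ref{app:late}. We now read off the phenomena described in Ref.~\cite{bordelon}.

\emph{Alignment and balance.} By \eqref{eq:main}, $u_s$ and $v_s$ equal $x\uh\pm e^{-as}q$ up to $O(\sigma^2(1+s)e^{as})$. For $s\le s_0+T$, the amplitude $x$ is of order $\sigma e^{as}$. Both vectors therefore equal $x\uh$ with relative error $O(e^{-2as}+\sigma\ln(1/\sigma))$.

\emph{Escape time.} While $e^{as}=O(\sigma^{-1/2})$, Eqs.~\eqref{eq:past} and \eqref{eq:main} give
\begin{equation}
A_s=A_0+\frac{|p|^2e^{2as}}{2(1+c_\star)}\,\uh\uh^\top+o(\sigma).
\end{equation}
Following Ref.~\cite{bordelon}, say that the spike escapes when its strength $\uh^\top(A_s-A_0)\uh$ first reaches the bulk radius $\sigma$. This happens at
\begin{equation}
s_{\rm escape}=\frac{1+c_\star}{2\gamma}\ln\frac{2(1+c_\star)\sigma}{|p|^2}+o(1).
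\end{equation}
Substituting the large-$N$ value $|p|^2=\sigma^2/2$ recovers their formula, up to $o(1)$.

\emph{A single outlier.} Let $\epsilon=\|\theta_s-\tb_s\|$. The matrix $(1-c)\uh\uh^\top$ is symmetric. Hence every matrix on the segment from it to $A_s$ has its eigenvalues in the two disks of radius $\epsilon$ about $0$ and $1-c$. When $|1-c|>2\epsilon$ these disks are disjoint. By continuity, $A_s$ then has exactly one eigenvalue, necessarily real, within $\epsilon$ of $1-c$. The other $N-1$ have modulus at most $\epsilon$.

\emph{The learning curve.} The map $\theta\mapsto f$ is Lipschitz from $\Omega$ to $L^2$, uniformly in $N$. Up to time $s_0+T$, the learned filter is therefore within $C\sigma\ln(1/\sigma)$ of $\gamma^{-1}x^2e^{-ct}$. After that time neither filter can move farther from $f_\star$, and by \eqref{eq:future} both are close to $f_\star$ if $T$ is large. So their $L^2$ distance tends to zero with $\sigma$, uniformly in $N$ and over the whole lifetime of the flow.

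\subsection{Large initial weights: the lazy regime}

Now fix $0<\sigma<1$. The filter evolves by $\partial_sf(t)=-\int_0^\infty K_N(t,t')[f(t')-f_\star(t')]\,dt'$, where $K_N(t,t')=\nabla g(t)\cdot\nabla g(t')$ is the neural tangent kernel. In the lazy regime this kernel is frozen at its initial value~\cite{chizat}. As in Ref.~\cite{bordelon}, we call a target lazily learnable if it belongs to the reproducing kernel Hilbert space (RKHS) of the $N\to\infty$ limit of that kernel.

\begin{theorem}\label{thm:lazy}
Let $\phi_n(t)=e^{-t}t^n/n!$. At initialization, $K_N(t,t')$ converges in probability, for each $t,t'\ge0$, to
\begin{equation}\label{eq:K}
K(t,t')=\sum_{n\ge0}(n+2)\,\sigma^{2n+2}\,\phi_n(t)\phi_n(t').
\end{equation}
The target $e^{-c_\star t}\cos(\omega_\star t)$ lies in the RKHS of $K$ if and only if $(1-c_\star)^2+\omega_\star^2<\sigma^2$.
\end{theorem}

The proof, in Appendix~\ref{app:lazy}, expands $g=\sum_n(v^\top A^nu)\,\phi_n$ before taking the limit. The gradients of different coefficients become orthogonal, and each of the $n+2$ factors in $v^\top A^nu$ contributes $\sigma^{2n+2}$ to the squared norm of its gradient.

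For the leaky integrator, the threshold is $1-\sigma<c_\star<1+\sigma$. With $\zeta=\sigma\sqrt{tt'}$, the series \eqref{eq:K} is the expansion of $\sigma^2e^{-t-t'}[2I_0(2\zeta)+\zeta I_1(2\zeta)]$, the kernel found in Ref.~\cite{bordelon}.

\section{Learning an oscillator}

For the target $e^{-c_\star t}\cos(\omega_\star t)$, Theorem~\ref{thm:lazy} already gives the lazy threshold. In the rich regime, Ref.~\cite{bordelon} starts from an aligned network and reduces it to two neurons. We recall why this reduction is exact. Suppose an orthogonal projector $P$ satisfies $Pu=u$, $Pv=v$, and $PAP=A$. Then $P$ commutes with $S_t$, so $S_tu$ and $S_t^\top v$ lie in its range. By \eqref{eq:F}, the velocity $F(\theta)$ satisfies the same three constraints. For any target, the network thus trains as one with $\operatorname{rank}P$ neurons, and rank two gives the eight-parameter effective model. Like Ref.~\cite{bordelon}, we do not prove that a random initialization reaches such a subspace for this target.

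\section{Discussion}

We have proved that a linear RNN with small initial weights learns to integrate by following a one-neuron trajectory. The argument needs no separate solution of the early dynamics, no matching time, no three-variable system, and no conservation law or balance assumption. They are all replaced by \eqref{eq:gronwall}, which works because the nonlinear forcing is proportional to $\rho_s$, and $\rho_s$ has bounded integral up to the transition.

The reduced equations, the escape time, and the lazy thresholds are due to Bordelon \emph{et al.}~\cite{bordelon}. Vastola and Rajan~\cite{vastola} extend their two-phase calculation to networks with intrinsic noise. Ger and Barak~\cite{ger} obtain exact equations for overlaps when the recurrent matrix is constrained to have low rank. Cohen-Karlik \emph{et al.}~\cite{cohen} show that near-zero initialization leads to approximate balance in linear RNNs with symmetric transition matrices. We know of no earlier proof of Theorem~\ref{thm:rich}.

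The idea of comparing a small initialization with a limiting low-rank trajectory comes from Li, Luo, and Lyu~\cite{li} and Jacot \emph{et al.}~\cite{jacot}. The general escape theorem of Ref.~\cite{li} assumes a simple leading eigenvalue at the saddle, and is proved by matching at an intermediate time. Here the leading eigenvalue $a$ has multiplicity $N$. The results of Kumar and Haupt~\cite{kumar} concern homogeneous networks, which RNNs are not. Variation of constants in an exponentially weighted norm is itself a standard device, familiar from the Lyapunov--Perron construction of invariant manifolds.

Our computation of the kernel is the continuous-time version of one by Emami \emph{et al.}~\cite{emami}, who found the same weights for discrete-time RNNs using Gaussian conditioning~\cite{bayati}. It replaces the mean-field equation, its solution by Bessel functions, and the double convolution in Ref.~\cite{bordelon}. The final step, comparing power series, is the one used there.

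One limitation concerns the order of limits. Our estimates on the weights are uniform in $N$ until the loss has fallen below any prescribed tolerance, and those on the filter are uniform for as long as the flow exists. In Theorem~\ref{thm:rich}(ii), however, how small $\sigma$ must be may depend on $N$. Controlling the weights uniformly in $N$ for infinite time would require following the slow motion of the bulk after the task has been learned.

\appendix

\section{Convergence at late times}\label{app:late}

We prove Theorem~\ref{thm:rich}(ii) by the usual argument for analytic gradient flows~\cite{absil}. The \L ojasiewicz inequality~\cite{loj} states that if $E$ is real analytic near a point $\theta_\star$ of a Euclidean space and $E(\theta_\star)=0$, then $|\nabla E|\ge\kappa|E|^\beta$ on some ball about $\theta_\star$, for some $\kappa>0$ and $0<\beta<1$.

Fix $N$ and take $\theta_\star=\lim_{s\to\infty}\tb_s$, where $E=0$ by \eqref{eq:future}. By rotation invariance, $\kappa$, $\beta$, and the radius of the ball do not depend on $\uh$. Inside the ball, either $E=0$ and the flow is stationary, or
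\begin{equation}
-\frac{d}{ds}E^{1-\beta}=(1-\beta)\frac{|\nabla E|^2}{E^\beta}\ge(1-\beta)\kappa\,|\dot\theta| .
\end{equation}
A trajectory starting at $\theta$ therefore travels a distance of at most $E(\theta)^{1-\beta}/[(1-\beta)\kappa]$ while in the ball. Given $\epsilon>0$, it follows that any trajectory starting close enough to $\theta_\star$ stays within $\epsilon$ of it, has finite length, and converges. Its limit is a critical point in the ball, and so has $E=0$.

Choose $T$ so that $\tb_s$ is well inside this neighborhood of starting points for all $s\ge s_0+T$. By part (i), for small $\sigma$ the point $\theta_{s_0+T}$ lies in it too, and $\|\theta_s-\tb_s\|\le\epsilon$ for $s\le s_0+T$. At all later times $\|\theta_s-\tb_s\|\le2\epsilon$. As $\epsilon$ was arbitrary, this proves (ii).

\section{The lazy kernel and its thresholds}\label{app:lazy}

Here we prove Theorem~\ref{thm:lazy}. All limits are in probability as $N\to\infty$, at initialization.

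\subsection{The kernel}

Write $u^{(n)}=A^nu$ and $v^{(n)}=(A^\top)^nv$. We claim that
\begin{equation}\label{eq:orth}
u^{(n)}\cdot u^{(k)}\to\delta_{nk}\,\sigma^{2n+2}.
\end{equation}
For $n=k=0$ this is the law of large numbers. Suppose it holds for indices up to $n$. Let $b$ be the component of $u^{(n)}$ orthogonal to $u^{(0)},\dots,u^{(n-1)}$, so that $|u^{(n)}-b|\to0$. The vectors $u^{(0)},\dots,u^{(n)}$ reveal $A$ only on the span of $u^{(0)},\dots,u^{(n-1)}$. Conditionally on them, $Ab$ therefore has law $\mathcal N(0,\sigma^2|b|^2I/N)$. Its squared norm tends to $\sigma^{2n+4}$, and its overlaps with those vectors tend to zero. Since $\|A\|_{\rm op}\to2\sigma$, we have $|u^{(n+1)}-Ab|\to0$, which completes the induction. The same limits hold for $v^{(n)}$, because $A^\top$ and $A$ have the same law.

Now $g=\sum_nm_n\phi_n$ with $m_n=v^\top A^nu$, and
\begin{equation}
\nabla m_n=\Big(v^{(n)},\ u^{(n)},\ \sum_{i+j=n-1}v^{(i)}u^{(j)\top}\Big).
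\end{equation}
By \eqref{eq:orth}, $\nabla m_n\cdot\nabla m_k\to\delta_{nk}(n+2)\sigma^{2n+2}$. With probability tending to one, $\|\theta\|\le3\sigma$, and then $|\nabla m_n|\le(n+2)(3\sigma)^{n+1}$ for all $n$. This bound is summable against $\phi_n(t)$. We may therefore take limits term by term in $K_N=\sum_{n,k}(\nabla m_n\cdot\nabla m_k)\,\phi_n(t)\phi_k(t')$, which gives \eqref{eq:K}.

\subsection{The thresholds}

The RKHS of a kernel $\sum_n\psi_n(t)\psi_n(t')$ consists of the combinations of the $\psi_n$ with square-summable coefficients~\cite{berlinet}. For \eqref{eq:K}, these are the functions $\sum_nb_n\phi_n$ with $\sum_nb_n^2/[(n+2)\sigma^{2n+2}]<\infty$. The $b_n$ are unique, since they are the derivatives at zero of $e^t$ times the function.

Put $\lambda=1-c_\star+i\omega_\star=|\lambda|e^{i\varphi}$. The target is $\Re e^{(\lambda-1)t}$, so $b_n=\Re\lambda^n$. It lies in the RKHS exactly when
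\begin{equation}
\sum_{n\ge0}\left(\frac{|\lambda|}{\sigma}\right)^{2n}\frac{\cos^2n\varphi}{n+2}<\infty .
\end{equation}
This holds if $|\lambda|<\sigma$. By the double-angle formula, at least one of $\cos^2n\varphi$ and $\cos^22n\varphi$ is at least $1/4$. If $|\lambda|\ge\sigma$, the terms with indices $n$ and $2n$ therefore add up to at least $1/(8n+8)$, and the series diverges.

\end{document}
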